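\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\ket#1{| #1 \rangle}
\def\bra#1{\langle #1 |}
\def\kb#1#2{|#1\rangle\!\langle #2 |}
\def\bk#1#2{\langle #1 |#2\rangle}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\begin{document}

\title[Chordal Graphs and One-Way LOCC]{Chordal Graphs and One-Way LOCC without Elimination Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Kribs, Mintah, Nathanson and Pereira that characterizes chordal graphs through the distinguishability of product states by one-way local operations and classical communication (LOCC). Alice visits the vertices in any order, and at each one she tests for the span of the states of its non-neighbors. That this protocol succeeds follows directly from the definition of chordality, with no simplicial vertices, elimination orderings or matrix decompositions. The converse is a one-line calculation with explicit states. The matrix theorem on which the original proof rests is recovered as a corollary.
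\end{abstract}

\maketitle

\section{Introduction}

Two separated parties who are limited to local operations and classical communication (LOCC) cannot always tell orthogonal quantum states apart, even when none of the states is entangled \cite{nonlocality,upb}. In one-way LOCC they are limited further: the first party, Alice, must finish measuring before the second, Bob, begins.

For product states, the orthogonality relations seen by each party can be recorded in a graph. Kribs, Mintah, Nathanson and Pereira developed this view of one-way LOCC in \cite{vector}, and showed in \cite[Theorem~2]{chordal} that the graphs which guarantee distinguishability are exactly the chordal graphs. Their theorem is the starting point of recent work on two-way LOCC \cite{twoway}. Its proof translates measurements into decompositions of a Gram matrix, and then obtains both implications from the decomposition theorem for positive semidefinite matrices with a chordal zero pattern \cite{ahmr,pps}. The shortest arguments we know for the chordal case, whether written for matrices \cite{pps,kakimura}, \cite[Appendix~B]{zfp} or for measurements \cite[Propositions~2 and~3]{vector}, remove simplicial vertices one at a time. They therefore depend on Dirac's theorem that such vertices exist \cite{dirac}.

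Here we prove the full characterization from the definitions. The main observation is that in a chordal graph \emph{every} vertex, simplicial or not, supplies a measurement that preserves the orthogonality Alice needs. This measurement rules out either the vertex or all of its non-neighbors. Once Alice has performed it for each vertex, the remaining candidates form a clique, and Bob can finish. For the converse we write down states on a chordless cycle and examine a single measurement outcome.

Section~2 fixes notation and records what Alice's measurement has to achieve. Section~3 proves the theorem and compares the proof with earlier ones, and a subsection gives applications and examples. Section~4 contains closing comments.

\section{Preliminaries}

Hilbert spaces are complex and finite-dimensional, and $\ket{0},\ket{1},\ldots$ denotes the standard basis. We leave explicit states unnormalized. A \emph{POVM} is a finite family of positive semidefinite operators whose sum is the identity.

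Let $V=\{1,\ldots,n\}$, and let $\mathcal S=\{\ket{a_v}\otimes\ket{b_v}\}_{v\in V}$ be product states in $\mathcal H_A\otimes\mathcal H_B$. A one-way LOCC measurement with Alice going first consists of a POVM $\{A_k\}$ on $\mathcal H_A$ and, for each $k$, a POVM $\{B_{k,u}\}_{u\in V}$ on $\mathcal H_B$, whose outcome $u$ is Bob's answer. It \emph{distinguishes} $\mathcal S$ if the answer is never wrong:
\begin{equation}\label{noerror}
\bra{a_v}A_k\ket{a_v}\,\bra{b_v}B_{k,u}\ket{b_v}=0
\qquad\text{for all $k$ and all $u\neq v$.}
\end{equation}

Graphs are simple and have vertex set $V$. We write $\overline G$ for the complement of $G$, and $G\leq G'$ if every edge of $G$ is an edge of $G'$. The words \emph{non-adjacent} and \emph{non-neighbor} always refer to distinct vertices. A \emph{clique} is a possibly empty set of pairwise adjacent vertices.

\begin{defn}
A graph is \emph{chordal} if it has no induced cycle on four or more vertices.
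\end{defn}

\begin{defn}
The \emph{Alice graph} $G_A$ of $\mathcal S$ joins distinct $u$ and $v$ when $\bk{a_u}{a_v}\neq0$, and the \emph{Bob graph} $G_B$ joins them when $\bk{b_u}{b_v}\neq0$.
\end{defn}

Thus $G_A\leq G\leq\overline{G_B}$ says that non-adjacent vertices of $G$ are orthogonal for Alice, and adjacent ones are orthogonal for Bob. For a linear map $A$ defined on $\mathcal H_A$, call
\[
T(A)=\{v\in V: A\ket{a_v}\neq0\}
\]
the set of \emph{survivors} of $A$. The following criterion is standard (compare the proof of \cite[Theorem~1]{vector}).

\begin{lem}\label{bob}
A POVM $\{A_k\}$ is the first step of a one-way LOCC measurement distinguishing $\mathcal S$ if and only if each $T(A_k)$ is a clique of $\overline{G_B}$.
\end{lem}

\begin{proof}
By positivity, and since $\sum_u B_{k,u}=I$, condition (\ref{noerror}) says that $B_{k,u}\ket{b_v}=\delta_{uv}\ket{b_v}$ for all $u\in V$ and $v\in T(A_k)$. This forces $\bk{b_u}{b_v}=\bra{b_u}B_{k,u}\ket{b_v}=0$ for distinct $u,v\in T(A_k)$. Conversely, if the states $\ket{b_v}$ with $v\in T(A_k)$ are orthogonal, then Bob can measure in an orthonormal basis that contains them.
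\end{proof}

\section{Non-Neighbor Measurements and Chordal Graphs}

A measurement can send some of Alice's vectors to zero, so we allow zero vectors in the next definition.

\begin{defn}
A family of vectors $\{\ket{a_v}\}_{v\in V}$ \emph{fits} a graph $G$ if $\bk{a_u}{a_v}=0$ whenever $u$ and $v$ are non-adjacent in $G$. For $X\subseteq V$, we write $P_X$ for the orthogonal projection onto $\mathrm{span}\{\ket{a_x}:x\in X\}$.
\end{defn}

\begin{lem}\label{key}
Let $\{\ket{a_v}\}_{v\in V}$ fit a chordal graph $G$, let $t$ be any vertex, and let $W$ be the set of non-neighbors of $t$. Then $\{P_W\ket{a_v}\}_{v\in V}$ and $\{(I-P_W)\ket{a_v}\}_{v\in V}$ both fit $G$.
\end{lem}

\begin{proof}
Let $u$ and $v$ be non-adjacent. As $\bk{a_u}{a_v}=0$, both claims reduce to $\bra{a_u}P_W\ket{a_v}=0$. The projection $P_W$ annihilates $\ket{a_t}$ and fixes $\ket{a_w}$ for $w\in W$, so this is clear unless $u$ and $v$ are both neighbors of $t$.

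In that case, let $X$ consist of the vertices of $W$ that can be reached from $u$ by a path inside $W\cup\{u\}$, and put $Y=W\setminus X$. No edge joins $Y$ to $X\cup\{u\}$, so $P_W=P_X+P_Y$ and $P_Y\ket{a_u}=0$. No edge joins $X$ to $v$ either. Otherwise there would be a path from $u$ to $v$ with interior in $W$, and a shortest such path would form with $t$ an induced cycle on at least four vertices. Hence $P_X\ket{a_v}=0$, and $\bra{a_u}(P_X+P_Y)\ket{a_v}=0$.
\end{proof}

This is all that is needed for the characterization.

\begin{thm}[{\cite[Theorem~2]{chordal}}]\label{main}
For a graph $G$ on $n$ vertices, the following are equivalent:
\begin{enumerate}
\item $G$ is chordal.
\item Any $n$ product states whose graphs satisfy $G_A\leq G\leq\overline{G_B}$ can be distinguished by one-way LOCC with Alice going first.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (1), and take states as in (2), so that Alice's vectors fit $G$. She measures in rounds $t=1,\ldots,n$. In round $t$ she performs the measurement $\{P_W,I-P_W\}$, where $W$ is the set of non-neighbors of $t$ in $G$ and $P_W$ is formed from her current vectors. She then replaces each current vector by its image under the projection that occurred. By Lemma~\ref{key}, the new vectors still fit $G$.

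The outcome $P_W$ sends the vector of $t$ to zero, and the outcome $I-P_W$ sends the vectors of all non-neighbors of $t$ to zero. A zero vector stays zero. So if the vector of $t$ is non-zero at the end, then those of all its non-neighbors are zero. As this holds for every $t$, the vertices whose final vectors are non-zero form a clique of $G$.

The $n$ rounds amount to the single POVM $A_k=R_k^*R_k$, where $k$ is the string of outcomes and $R_k$ is the composition of the corresponding projections. (Summing over the last outcome first gives $\sum_kA_k=I$.) The final vectors are the $R_k\ket{a_v}$, so $T(A_k)$ is the clique just found. Since $G\leq\overline{G_B}$, Lemma~\ref{bob} gives (2).

Now suppose that (1) fails, and let $t,v_0,v_1,\ldots,v_d$ be the vertices of an induced cycle, in order, with $d\geq2$. Give Alice the states
\begin{align*}
\ket{a_{v_0}}&=\ket{0}, &
\ket{a_{v_i}}&=\ket{i-1}-\ket{i}\quad(0<i<d),\\
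\ket{a_{v_d}}&=\ket{d-1}, &
\ket{a_t}&=\ket{0}+\cdots+\ket{d-1},
\end{align*}
and a new basis vector for each vertex off the cycle. Non-adjacent vertices receive orthogonal states, so $G_A\leq G$. Let Bob's space have an orthonormal basis indexed by the vertices and the edges of $\overline G$, and let $\ket{b_v}$ be the sum of the basis vectors of $v$ and of the edges of $\overline G$ at $v$. Then $\overline{G_B}=G$.

If these product states were distinguishable, then Lemma~\ref{bob} and $\sum_kA_k=I$ would give an operator $A=A_k$ such that $T(A)$ is a clique of $G$ containing $t$. This clique omits $v_1,\ldots,v_{d-1}$, so
\begin{equation}\label{chain}
A\ket{0}=A\ket{1}=\cdots=A\ket{d-1}=\tfrac1d\,A\ket{a_t}\neq0 .
\end{equation}
It therefore contains the non-adjacent vertices $v_0$ and $v_d$, a contradiction. Hence (2) fails.
\end{proof}

\begin{rmk}
Written out in full, the elimination proof of (1)$\Rightarrow$(2) has three stages. One shows that minimal separators in a chordal graph are cliques, deduces by induction that a simplicial vertex exists (see \cite{dirac} or \cite[Sections~3.3--3.4]{va}), and then runs a second induction that removes such vertices. The last stage is short once Dirac's theorem is granted. The saving here is that nothing has to be granted. The shortest-path observation behind the first stage is applied directly to the vectors, the second stage disappears, and the third becomes one pass through a fixed graph in arbitrary order.

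For (2)$\Rightarrow$(1), earlier treatments of the cycle use extreme rays of a matrix cone \cite{ahmr}, a sign change and a determinant evaluation \cite[Example~5.2]{dy}, linear independence in representations of minimum dimension \cite[Lemma~2]{chordal}, or unextendible product bases \cite[Proposition~3.11]{twoway}. These give further information about cycles, but for Theorem~\ref{main} the single line (\ref{chain}) is enough.
\end{rmk}

\begin{rmk}
Several ingredients come from earlier work. The closest protocol is that of \cite[Proposition~2]{vector}, which uses the span of the non-neighbors of a \emph{simplicial} vertex at each step. In the language of \cite[Definition~4.2]{twoway}, Lemma~\ref{key} says that the non-neighbor measurement is $G$-preserving at every vertex. The graph-theoretic observation in its proof goes back to Lekkerkerker and Boland \cite{lb}, and was used by Berry et al.\ \cite{berry} to triangulate a graph from an arbitrary vertex ordering. The linear-algebraic step is a form of the familiar fact that Gaussian elimination creates non-zero entries only along paths through eliminated vertices \cite{rtl}. Alice's states on the cycle extend her half of the Tiles states of \cite{upb}, and padding an induced subgraph with isolated vertices appears in \cite[Lemma~4.3]{twoway}. What we have not found in the literature is the use of Lemma~\ref{key} at all vertices as a replacement for elimination.
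\end{rmk}

\subsection{Applications and Examples}

The matrix theorem quoted as \cite[Lemma~1]{chordal} was not used above, and it follows from the same argument. Let $\mathcal S_G$ be the space of $n\times n$ matrices whose $(u,v)$ entry vanishes whenever $u$ and $v$ are non-adjacent in $G$.

\begin{cor}[\cite{ahmr,pps}]
A graph $G$ is chordal exactly when each positive semidefinite $M\in\mathcal S_G$ is a sum of rank one positive semidefinite members of $\mathcal S_G$.
\end{cor}

\begin{proof}
Let $G$ be chordal. Write $M$ as the Gram matrix of vectors $\ket{a_v}$, which then fit $G$, and run Alice's protocol on them. We obtain $M=\sum_kM_k$, where $M_k=[\bra{a_u}A_k\ket{a_v}]_{u,v}$ is positive semidefinite and vanishes outside $T(A_k)\times T(A_k)$. Since $T(A_k)$ is a clique, the rank one terms in a spectral decomposition of $M_k$ lie in $\mathcal S_G$.

If $G$ is not chordal, let $M$ be the Gram matrix of Alice's states in the second half of the proof of Theorem~\ref{main}. Suppose $M=\sum_kz_kz_k^*$ with each term in $\mathcal S_G$. Then $\|\sum_vc_v\ket{a_v}\|^2=\sum_k|z_k^*c|^2$ for all $c\in\mathbb C^n$, so each assignment $\ket{a_v}\mapsto\overline{z_k(v)}$ extends to a linear functional $A_k$. Every $T(A_k)$ is a clique, and one of them contains $t$. As (\ref{chain}) uses only linearity, we reach the same contradiction.
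\end{proof}

The first example below runs the protocol, and the second identifies the smallest cases of the cycle construction.

\begin{exa}
Let $G$ be the path with vertices $1,2,3,4$ in order, and let Alice's states be
\[
\ket0,\qquad\ket0+\ket1,\qquad\ket1+\ket2,\qquad\ket2 .
\]
Elimination cannot begin at vertex $2$, since projecting onto $\ket0+\ket1$ destroys the orthogonality of states $1$ and $3$. The non-neighbor protocol can begin there. The only non-neighbor is $4$, so Alice tests $\kb22$. A positive answer leaves the clique $\{3,4\}$, and a negative one leaves the vectors $\ket0$, $\ket0+\ket1$, $\ket1$, $0$. Taking vertex $3$ next, she then tests $\kb00$ and is left with $\{1,2\}$ or $\{2,3\}$. She has reached a clique without visiting either simplicial vertex of $G$.
\end{exa}

\begin{exa}
For $d=2$, Alice's states on the cycle are $\ket0$, $\ket1$ and $\ket0\pm\ket1$, as in \cite[Example~2]{chordal}. For $d=3$ they are
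\[
\ket0,\quad\ket0-\ket1,\quad\ket1-\ket2,\quad\ket2,\quad\ket0+\ket1+\ket2,
\]
which are her components of the Tiles states \cite{upb}, with $t$ as the stopper.
\end{exa}

\section{Conclusions and Future Work}

Both halves of Theorem~\ref{main} concern one configuration: two non-adjacent neighbors of a vertex $t$, joined by a path through non-neighbors of $t$. If it never occurs, Alice can safely separate each vertex from its non-neighbors. If it does occur, there are states for which any outcome that keeps $t$ and discards the interior of the path must keep both of its ends.

The proof of Lemma~\ref{key} needs only that the chosen vertex $t$ lies on no induced cycle of length four or more. The measurement is thus available at such vertices of any graph, and Bob has the same option in the complement. It would be interesting to know which of the two-way distinguishable graphs of \cite{twoway} can be handled by these measurements alone.

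\end{document}
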